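# Compressed Sensing of Wideband Wireless Channels: Trading Pilot Tones for Mean Squared-Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pilot tones reveal only Fourier samples of a channel's delay profile. When each receive beam sees $k$ nonzero coefficients out of $N$, existing guarantees ask for at least a large multiple of $k\log(N/k)$ tones, and they bound the mean squared-error (MSE) only up to a constant. This paper shows that any fixed multiple $1/R$ suffices, and that: (i) for every sparsity pattern, the constant in the MSE is asymptotically at most $(e^R-1)/R$, even with one transmit antenna, and (ii) if each transmit beam carries $o(k)$ of the coefficients, it falls to $(e^R-1-R)/R^2$, which no open-loop training can improve. The results assume $k\to\infty$, $k\le N^{1-\alpha}$, and a number of subcarriers with boundedly many distinct prime factors. They hold for each fixed channel under random training, outside an event of polynomially small probability per receive beam. The receiver uses exhaustive search.**

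## I. Introduction

Training over a wideband multi-antenna (MIMO) channel consumes both energy and pilot tones. Bajwa, Sayeed, and Nowak [1] showed that multipath sparsity saves on both; see also [2]. Their most general result [1, Th. 4] concerns a channel with $N_T$ transmit antennas, $Q$ subcarriers, and $D$ nonzero coefficients out of $D_{max}$, at most $k$ of them per receive beam. It states that $c\,k\log(N_TQ/k)$ tones of total energy $\mathcal E$ give an MSE of $O(N_TD\log D_{max}/\mathcal E)$. Neither constant is specified, and the proof is omitted.

This leaves open how small $c$ can be, and what a small $c$ costs in MSE. The obstacle is the delay domain. A transmitter can weight its beams freely, but the taps within a beam are seen only through rows of a Fourier matrix. Those columns cannot be made independent or rescaled individually, and a sparse channel can concentrate its energy on a fraction $1/k$ of the tones.

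In this paper, we place the tones on random arithmetic progressions. For large $k$ that is polynomially smaller than the number of coefficients per receive beam, and for $Q$ with boundedly many distinct prime factors, we show that every $c>0$ works and bound the cost explicitly. The main observation is that a progression couples each coefficient mostly to its neighbors on a circle. A decoder that sweeps around this circle then extracts the full Gaussian capacity from each tone, whatever the sparsity pattern. Our results concern the information that pilots carry; we do not give a polynomial-time receiver.

Section II fixes the model. Section III reviews earlier work and states the scheme and the results. Section IV analyzes the receiver, and Section V proves the lower bound.

## II. Sparse Wideband Channel Modeling

### A. Virtual Representation and Training

We use the block-fading model of [1, Sec. IV], with $N_T$ transmit beams, $N_R$ receive beams, $L$ delays, and $Q\ge L$ tones. Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. If pilot $m$ carries the beamspace vector $\mathbf s_m$ on tone $q_m$, then receive beam $i$ observes

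$$y_i(m)=\sum_{n=1}^{N_T}\sum_{\ell=0}^{L-1}s_m(n)\,e(-q_m\ell/Q)\,H_v(i,n,\ell)+w_i(m),\tag{1}$$

with independent $\mathcal{CN}(0,1)$ noise. Put $N=N_TL$, and let $\mathbf h_i\in\mathbb C^N$ collect the coefficients $H_v(i,\cdot,\cdot)$.

A *training scheme* has at most $M_{tr}$ pilots, with $\sum_m\|\mathbf s_m\|^2\le\mathcal E$. It may be random, is independent of the channel, and is known to the receiver. Pilots that share a tone can be replaced by at most $N_T$ pilots with the same $\sum\mathbf s_m\mathbf s_m^H$. This gives an equivalent experiment with the same energy, so every scheme fits into the $N_o\ge N_T$ symbols assumed in [1].

### B. Sparse Channels

*Definition 1 (Channel Class):* For $1\le b\le L$ and $k\le bN_T$, the class $\mathcal H(k,b)$ consists of the channels in which every $\mathbf h_i$ has at most $k$ nonzero entries, at most $b$ of them in any one transmit beam. The amplitudes are arbitrary. The choice $b=L$ allows every sparsity pattern.

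Throughout, we fix $R>0$, $\alpha\in(0,1)$, $a>0$, and an integer $\omega$. We assume that

$$k\le N^{1-\alpha},\qquad M_{tr}=M:=\lfloor k\log(N/k)/R\rfloor,\tag{2}$$

and that $Q$ has at most $\omega$ distinct prime factors. This covers primes and all sizes $2^x3^y5^z$. With $D=N_Rk$ and $D_{max}=N_RN$, we measure the MSE in units of

$$\Delta=\frac{N_T\,D\,\log(D_{max}/D)}{\mathcal E}.$$

Logarithms are natural. For a vector, $\|\cdot\|$ is the Euclidean norm, and $\mathbf v_T$ is $\mathbf v$ with the entries outside $T$ set to zero. For $t\in\mathbb R/\mathbb Z$, $\|t\|$ is the distance to $0$.

## III. Learning Sparse Wideband MIMO Channels

### A. Review of Earlier Work

For random Fourier rows, the restricted isometry property holds with $O(k\log^2k\log N)$ samples [3], recently improved to $O(k\log k\log(N/k))$ [4]. For a fixed signal, $O(k\log N)$ samples allow stable recovery [5], [6]. All these results need a sufficiently large constant in the sample count, and none gives a sharp constant in the error.

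Sharp constants are known for independent Gaussian measurements as $R\to0$ [7], [8], where the risk corresponds to $\Delta$ in our units. Lower bounds for general matrices are known up to constants [9], [10]. For Gaussian measurements of binary signals, [11] locates an all-or-nothing transition, which corresponds here to a signal-to-noise ratio of $e^R-1$. Spatial coupling attains optimal sampling rates for signals with a known empirical distribution [12], and a version with Gabor measurements is studied in [13]. Pilot tones do not supply these measurement matrices.

We borrow several ideas. Hashing by dilation, and the separate treatment of a few badly hashed indices, come from sparse Fourier transforms [6], [14]. Lemma 3 is a super-resolution estimate in the spirit of [15]. The sweep combines threshold saturation [16] with successive MMSE cancellation [17]. The beam gains adapt exponential power shaping [18] and the broadcast approach [19]. The lower bound adapts Bergmans' converse [20], with reverse hypercontractivity used as in [21].

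### B. Estimation Scheme: Progression Pilots

We call the scheme WBE-PP, for *WideBand Estimation with Progression Pilots*. Receive beams are processed separately. Fix one, and put $\boldsymbol\theta=\sqrt{\mathcal E/(N_TM)}\,\mathbf h_i$, with entries indexed by $j=(n,\ell)$.

<u>WBE-PP Training</u>: A *hash* consists of a uniform unit $\sigma$ of $\mathbb Z_Q$ and independent uniform points $\tau_n\in\mathbb R/\mathbb Z$. It places index $j$ at
$$t_j=\tau_n-\sigma\ell/Q.$$
A *block* sends $s_m(n)=\sqrt{\mathcal E/(N_TM)}\,\zeta_ne(m\tau_n)$ on tone $q_0+m\sigma$, for $m$ in an interval of integers, where $|\zeta_n|=1$. By (1), its output is

$$y(m)=\sum_j\theta_j\chi_j\,e(mt_j)+w(m),\qquad \chi_j=\zeta_n\,e(-q_0\ell/Q).\tag{3}$$

Three independent groups of blocks are sent. Groups I and III use a small fraction of the pilots, with a new hash in each block and $\chi_j=1$. Group II uses the rest. Its blocks share one hash, and each draws $q_0$ and the phases $\zeta_n$ independently and uniformly.

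<u>WBE-PP Reconstruction</u>: Stage I finds a sparse estimate whose entrywise error is $O(1/\sqrt k)$. Stage II guesses the indices in a short arc of the circle and sweeps onward from there, producing a list of candidate supports. Stage III selects from the list and estimates the coefficients. Section IV specifies each stage.

*Theorem 1 (WBE-PP MSE):* Under the assumptions of Section II, for every $\varepsilon>0$ there are $k_0$ and $\delta_0>0$, depending only on $R,\alpha,a,\omega,\varepsilon$, such that the following holds for $k\ge k_0$.

(i) WBE-PP can be tuned so that, for every fixed channel in $\mathcal H(k,L)$, there are events $\Omega_i$ of probability at least $1-N^{-a}$ with

$$\sum_{i=1}^{N_R}\mathbb E\big[\|\widehat{\mathbf h}_i-\mathbf h_i\|^2\,1_{\Omega_i}\big]\le\Big(\frac{e^R-1}{R}+\varepsilon\Big)\Delta.\tag{4}$$

(ii) On $\mathcal H(k,b)$ with $b\le\delta_0k$, WBE-PP with random beam gains satisfies (4) with $(e^R-1-R)/R^2$ in place of $(e^R-1)/R$.

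*Theorem 2 (Lower Bound):* Assume (2), and let $\varepsilon>0$. For large $k$, every training scheme and estimator has worst-case MSE over $\mathcal H(k,b)$ at least
$$\Big(\frac{e^R-1-R}{R^2}-\varepsilon\Big)\Delta .$$
If $N_T=1$, this MSE is also at least $(1-\varepsilon)\Delta$. Both bounds already hold over channels with $\|\boldsymbol\theta\|\le C(R,\varepsilon)$ in every receive beam.

*Remark 1:* Suppose that $\|\boldsymbol\theta\|\le N^{a/3}$ in every receive beam. Projecting the estimate onto this ball removes the indicators from (4). Under this polynomial bound on the signal-to-noise ratio, and for $b=o(k)$, the minimax MSE is therefore $\big((e^R-1-R)/R^2+o(1)\big)\Delta$. This covers all sparsity patterns when $L=o(k)$.

*Remark 2:* For general $b$, we do not determine the exact minimax constant. The two theorems differ by a factor of at most $R+2$, so they identify its exponential growth rate in $R$. For $N_T=1$, their ratio tends to one as $R\to0$.

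## IV. Analysis of the Receiver

Let $S$ be a set of exactly $k$ indices containing the support of $\boldsymbol\theta$. All constants are chosen before $k\to\infty$, and all estimates are uniform in $\boldsymbol\theta$.

### A. Hashing and Local Resolution

*Lemma 1 (Hashing):* (a) If $i\ne j$ and $F\ge0$ is a nonincreasing function of $\|t\|$, then $\mathbb EF(t_i-t_j)\le2^\omega\int F$.

(b) Let $U$ be a set of indices, $I$ an arc, and $\bar n=|U||I|$. The number of $j\in U$ with $t_j\in I$ has mean $\bar n$ and variance $o(\bar n^2)$ as $\bar n\to\infty$, at a rate depending only on $\omega$.

*Proof:* Indices in different beams have independent uniform positions. For indices in the same beam, first let $\sigma$ be uniform on all of $\mathbb Z_Q$. Then $t_i-t_j$ is uniform on a finite subgroup, and monotonicity gives

$$\mathbb E\big[F(t_i-t_j)1_{\{t_i\ne t_j\}}\big]\le\textstyle\int F.\tag{5}$$

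Units have probability at least $2^{-\omega}$ and never give $t_i=t_j$. This proves (a).

For (b), let $V(\sigma)$ be the variance given $\sigma$, and let $G=\{\gcd(\sigma,Q)\le g\}$. On $G$, at most $g|U|$ ordered pairs in $U$ have $t_i=t_j$. Applying (5) to $F(t)=|I\cap(I+t)|$ gives $\mathbb E[(V+\bar n^2)1_G]\le\bar n^2+g\bar n$. Markov's inequality for $\gcd(\sigma,Q)^{1/2}$ gives
$$\Pr(G^c)\le g^{-1/2}\sum_{q\mid Q}q^{-1/2}\le4^\omega g^{-1/2}.$$
The units lie in $G$, so the required variance is at most $2^\omega(4^\omega g^{-1/2}\bar n^2+g\bar n)$. Take $g=\sqrt{\bar n}$. ∎

*Definition 2 (Clear Index):* For an integer $1\le\mu\le k$, put $d=\lceil k/\mu\rceil$ and $\psi(x)=\log(1+4/x^2)$. An index $j$, in $S$ or not, is *clear for $S$* under a hash if
$$\sum_{i\in S\setminus\{j\}}\psi(d\|t_i-t_j\|)\le52\mu .$$

The next lemma makes unclear indices arbitrarily unlikely without changing the constant $52$. This is what allows Groups I and III to be small.

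*Lemma 2 (Few Exceptions):* Let $\gamma,\delta>0$, and let $\mu$ be large in terms of $\gamma,\delta,\omega$. Every $k$-set $S$ has a deterministic set $X(S)$ of at most $\delta k$ indices such that each $j\notin X(S)$ is clear with probability at least $1-\gamma$.

*Proof:* Put $x_i=d\|t_i-t_j\|$. By Lemma 1(a), the terms with $x_i\notin[\rho,1/\rho]$ have expected sum at most
$$2^{\omega+1}\mu\Big(\int_0^\rho\psi+\int_0^\infty\min\{\psi,\psi(1/\rho)\}\Big).$$
Fix $\rho=\rho(\gamma,\omega)$, with $1/\rho$ an integer, so that these terms total more than $\mu$ with probability at most $\gamma/2$.

Divide the circle into cells of length $\rho/d$. A cell is *crowded* if it holds more than $2\rho\mu$ points of $S$. It is *tainted* if it lies within $1/(\rho d)$ of a crowded cell. If the cell of $t_j$ is untainted, each range $l\rho\le x_i<(l+1)\rho$ holds at most $8\rho\mu$ of the remaining terms. Their sum is then at most $8\mu\int_0^\infty\psi=16\pi\mu<51\mu$.

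By Lemma 1(b), a given cell is tainted with probability at most some $\epsilon_\mu$, where $\epsilon_\mu\to0$ as $\mu\to\infty$. Let $U$ be any set of $\lceil\delta k\rceil$ indices. Apply Cauchy–Schwarz and Lemma 1(b) in each cell. For large $\mu$, the expected number of points of $U$ in tainted cells is at most $\sqrt{2\epsilon_\mu}\,|U|<\gamma|U|/2$. Hence at most $\delta k$ indices land in a tainted cell with probability above $\gamma/2$. ∎

Put $p=300\mu$, and define
$$z(t)=d(e(t)-1),\qquad D_d(t)=\frac1d\sum_{m=0}^{d-1}e(mt),\qquad \mathbf g(t)=\big(z(t)^lD_d(t)^p\big)_{0\le l<p}.$$
The $l$-th entry of $\mathbf g$ equals $(e(dt)-1)^lD_d(t)^{p-l}$. Its frequencies lie in $[0,pd]$, and its Fourier coefficients have modulus at most $2^p/d$.

A *long block* uses $m=0,\dots,pd$, which is at most $301k$ pilots for large $k$. From it, the receiver forms for each $j$ the *window*

$$\sum_m\widehat{\mathbf g}(m)e(-mt_j)y(m)=\sum_i\theta_i\,\mathbf g(t_i-t_j)+\text{noise}.\tag{6}$$

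The noise is Gaussian. Its covariance is $O_\mu(1/k)$ and does not depend on $j$ or on the hash.

*Lemma 3 (Local Resolution):* Let $\mathcal T$ be a finite set of nonzero points of the circle with $\sum_{t\in\mathcal T}\psi(d\|t\|)\le104\mu$. With $\Lambda=e^{104\mu}$, all complex numbers $c_0,(c_t)$ satisfy
$$|c_0|\le\Lambda\Big\|c_0\mathbf g(0)+\sum_{t\in\mathcal T}c_t\mathbf g(t)\Big\|+e^{-\mu}\max_{t\in\mathcal T}|c_t|.$$

*Proof:* Write $x_t=d\|t\|$, so that $|z(t)|\ge4x_t$ and $|D_d(t)|\le2/|z(t)|$. The set $\mathcal T_0=\{t\in\mathcal T:x_t\le2\}$ has at most $104\mu/\log2\le151\mu$ points. Consider
$$F(t)=D_d(t)^p\prod_{u\in\mathcal T_0}\big(1-z(t)/z(u)\big).$$
It equals $1$ at $0$ and vanishes on $\mathcal T_0$. It is a combination of the entries of $\mathbf g$, with coefficients of total modulus at most $\prod_u(1+1/(4x_u))\le\Lambda$.

If $x_t>2$, each factor of the product is at most $(|z(t)|/8)(1+4/x_u^2)$ in modulus. Therefore
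$$|F(t)|\le\Lambda(2x_t)^{-149\mu}\le\Lambda4^{2-149\mu}\psi(x_t).$$
These values sum to at most $e^{-\mu}$ over $\mathcal T\setminus\mathcal T_0$, which gives the claim. ∎

### B. Stage I: Bounding the Dynamic Range

*Proposition 1:* For every $\beta>0$ there is $A=A(\beta,a,\omega)\ge1$ such that, for large $k$, at most $\beta k\log N$ pilots yield an estimate $\boldsymbol\theta^0$ with
$$\|\boldsymbol\theta^0\|_0\le\|\boldsymbol\theta\|_0,\qquad\|\boldsymbol\theta-\boldsymbol\theta^0\|_\infty\le A/\sqrt k,$$
with probability at least $1-N^{-a}$.

*Proof:* Send $J_1=\lfloor\beta\log N/602\rfloor$ long blocks. Also send $J_2=\lceil25(a+2)\log N\rceil$ *short blocks*, which use $|m|<B_0=\lceil480\cdot2^\omega\delta k\rceil$. Fix $\delta$ small enough to meet the pilot budget.

Let $K=|D_{B_0}|^2$, so that $K(t)\le\min\{1,(2B_0\|t\|)^{-2}\}$. As in (6), a short block yields $\sum_i\theta_iK(t_i-t_j)$ plus noise of variance at most $1/B_0$. Call a pair consisting of a $k$-set $S$ and a noise vector *regular* if the following hold.

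1. For each $j\notin X(S)$, in more than three quarters of the long blocks, $j$ is clear and its window noise has norm at most $\nu/\sqrt k$.
2. For each $j$, in more than three quarters of the short blocks, its noise has modulus at most $\nu/\sqrt k$, and
$$\sum_{i\in X(S)\setminus\{j\}}K(t_i-t_j)\le\frac18,\qquad\sum_{i\in S\setminus\{j\}}K(t_i-t_j)\le\frac1{8\delta}.$$

Choose $\gamma$ so that $2^{J_1}(2\gamma)^{J_1/4}\le N^{-a-2}$ for large $N$. Next choose $\mu$ by Lemma 2, with $e^{-\mu}\le\delta$. Finally choose $\nu$ so that each noise condition fails with probability at most $\min\{\gamma,1/30\}$.

Lemma 1(a) gives $\mathbb EK(t_i-t_j)\le2^{\omega+1}/B_0$. Thus a short block fails for a given $j$ with probability at most $1/10$. By Hoeffding's inequality and a union bound over $j$, the true pair is regular with probability at least $1-N^{-a}$.

The receiver outputs a sparsest $\boldsymbol\theta^0$ for which some $k$-set $S'$ containing its support forms a regular pair with its residual. It outputs zero if there is none.

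Suppose the true pair is regular, and put $\mathbf v=\boldsymbol\theta-\boldsymbol\theta^0$. The noiseless output of $\mathbf v$ is the difference of the two residuals. For $j\notin X(S)\cup X(S')$, some long block is good for both pairs, so Lemma 3 gives
$$|v_j|\le v_*:=2\Lambda\nu/\sqrt k+\delta\|\mathbf v\|_\infty.$$
For every $j$, some short block is good for both pairs, so
$$|v_j|\le\frac{2\nu}{\sqrt k}+\frac{\|\mathbf v\|_\infty}4+\frac{v_*}{4\delta}=\frac{\|\mathbf v\|_\infty}2+\frac{O(1)}{\sqrt k}.$$
Maximizing over $j$ completes the proof. ∎

*Remark 3:* Proposition 1 alone gives $\|\widehat{\mathbf h}_i-\mathbf h_i\|^2=O(N_T\|\mathbf h_i\|_0\log N/\mathcal E)$. So the error order in [1, Th. 4] holds at every fixed $R$, even if the receive beams have very unequal sparsity.

From now on, condition on a successful outcome of Stage I and subtract the contribution of $\boldsymbol\theta^0$ from the other groups. Write $S_0=\operatorname{supp}\boldsymbol\theta^0$. The unknown $\mathbf v$ is supported on $S\cup S_0$, equals $\boldsymbol\theta$ off $S_0$, and satisfies $\|\mathbf v\|_\infty\le A/\sqrt k$.

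### C. Stage II: Sweeping the Circle

Fix $R<R'<R_1$ and $\epsilon_1\in(0,1)$ with $R<(1-\epsilon_1)^2R'$.

*Proposition 2:* Let $\eta,\delta\in(0,1)$. For large $k$, at most $(1-\epsilon_1)M$ pilots yield a list $\mathcal L$ of at most $N^{\delta k}$ index sets, each of size at most $2k$, with the following property. With probability at least $1-\eta$, there are $T\in\mathcal L$ and $H\subset S\setminus S_0$ such that $\|\mathbf v-\mathbf v_{T\cup H}\|\le\eta$ and

$$\|\boldsymbol\theta_H\|^2\le e^{R_1}-1,\qquad k\|\boldsymbol\theta_H\|_\infty^2\le R_1(1+\|\boldsymbol\theta_H\|^2).\tag{7}$$

*Proof:* Choose a small $\rho$, with $1/\rho$ an integer, and then a large $\kappa$. Put
$$P=\lceil\rho^4k\rceil,\qquad B=\lceil k/\kappa\rceil\le P,\qquad\boldsymbol\phi(t)=(e(mt))_{0\le m<B}.$$
Group II has $J=\lfloor(1-\epsilon_1)M/B\rfloor$ blocks of length $B$. Note that $J$ is of order $\log N$.

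*Step 1: A translation-invariant model.* Round the real and imaginary parts of each $v_j$ toward zero, to multiples of $\rho/\sqrt k$, and call the result $\bar v_j$. There are $O_A(\rho^{-2})$ possible values. Split $S\setminus S_0$ into *classes* of exactly $P$ indices with a common value $\bar v_c$, leaving over $O_A(\rho^2k)$ indices.

Match class $c$ bijectively to the *sites* $(c,x)$, $1\le x\le P$, located at $x/P$. As far as possible, match within cells of length $\rho/B$. A cell holds $P\rho/B+O(1)$ sites of each class, and this number grows with $\kappa$. By Lemma 1(b) and Markov's inequality, with probability at least $1-\rho$ all but $\rho^2k$ indices are matched within their cell. Condition on such a hash.

Set $\mathbf f_j=\bar v_c\boldsymbol\phi(x/P)$ if $j$ is matched to $(c,x)$. Set $\mathbf f_j=\bar v_j\boldsymbol\phi(t_j)$ for $j\in S_0$, and $\mathbf f_j=0$ otherwise. With $\boldsymbol\xi_j=v_j\boldsymbol\phi(t_j)-\mathbf f_j$, each block reads

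$$\mathbf y=\sum_j\chi_j(\mathbf f_j+\boldsymbol\xi_j)+\mathbf w,\qquad\sum_j\|\boldsymbol\xi_j\|^2=O_A(\rho^2B).\tag{8}$$

Here we used $\|\boldsymbol\phi(t)-\boldsymbol\phi(t')\|\le2\pi B^{3/2}\|t-t'\|$. The blocks are independent and identically distributed, and the $\chi_j$ are orthonormal random variables.

*Step 2: The sweep.* For a set $W$ of sites, put $\mathbf V_W=\mathbf I+\sum_W\mathbf f\mathbf f^H$. The *leverage* of a site of $W$ is $\lambda=\mathbf f^H\mathbf V_W^{-1}\mathbf f$.

We maintain $W=\{(c,x):x>o_c\}$, starting from $o_c=x_0:=\lceil\delta P/4\rceil$. The sites with $x\le x_0$ are the *seeds*. While some leading site $(c,o_c+1)$ has leverage at least $r:=R'B/k$, remove the first such site. The order of removal depends only on the values $\bar v_c$.

When the sweep stops, let $\mathcal C$ be the set of classes with $o_c<P$. Let $H$ be their union, and let $T$ be the union of $S_0$ and the other classes. Then $\|\mathbf v-\mathbf v_{T\cup H}\|=O_A(\rho)$.

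*Step 3: Where the sweep stops.* Put $s=P\sum_{c\in\mathcal C}|\bar v_c|^2\le A^2$. Since $\sum_x\boldsymbol\phi(x/P)\boldsymbol\phi(x/P)^H=P\mathbf I$, we have $\mathbf V_W\preceq(1+s)\mathbf I$. Every leading site has leverage below $r$, so

$$k|\bar v_c|^2\le R'(1+s),\qquad c\in\mathcal C.\tag{9}$$

For $-1\le l\le x_0$, put
$$W_l=\{(c,x):c\in\mathcal C,\ o_c-l<x\le P\},\qquad F_l=\log\det\mathbf V_{W_l}.$$
For $l\ge0$, we have $F_l-F_{l-1}=-\log\det(\mathbf I-\boldsymbol\Gamma_l)$. Here $\boldsymbol\Gamma_l$ is the Gram matrix of the leading vectors of $W_l$ in the inner product given by $\mathbf V_{W_l}^{-1}$.

Translation by $l$ modulo $P$ acts on the vectors by a diagonal unitary matrix. It maps $W_l$ to a superset of $W_0$, and the leading sites of $W_l$ to those of $W_0$. Hence $\boldsymbol\Gamma_l\preceq\boldsymbol\Gamma_0$. Moreover, $\operatorname{tr}\boldsymbol\Gamma_0\le|\mathcal C|r\le R'B/P\le\rho/2$ for large $\kappa$. Since $\det(\mathbf I-\boldsymbol\Gamma)\ge1-\operatorname{tr}\boldsymbol\Gamma$, summing over $l$ gives

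$$F_{x_0}-F_0\le(1+\rho)R'\,x_0B/P.\tag{10}$$

Now let $p_l(x)=P\sum_{c:(c,x)\in W_l}|\bar v_c|^2$. We claim the Szegő-type estimate (compare [22])

$$F_l=\frac BP\sum_{x=1}^P\log(1+p_l(x))+O_A(\log B).\tag{11}$$

To prove it, write $\mathbf V_{W_l}-\mathbf I=\boldsymbol\Pi^H\operatorname{diag}(p_l)\boldsymbol\Pi$, where $\boldsymbol\Pi$ consists of $B$ consecutive columns of the unitary $P$-point Fourier matrix. A unit eigenvector $\mathbf u$ defines the probability distribution $|(\boldsymbol\Pi\mathbf u)_x|^2$. The mean of $p_l$ under this distribution is the eigenvalue. By Taylor's theorem, $\log(1+\mathbb Ep_l)$ and $\mathbb E\log(1+p_l)$ differ by at most $\frac12\operatorname{Var}p_l$.

Over an eigenbasis, these distributions sum to $B/P$ at each $x$. By Parseval's identity, the variances sum to
$$\frac BP\sum_xp_l(x)^2-\operatorname{tr}\big[(\mathbf V_{W_l}-\mathbf I)^2\big]\le\sum_{0<|m|\le P/2}\min\{|m|,B\}\,|\widehat p_l(m)|^2,$$
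where $\widehat p_l(m)=P^{-1}\sum_xp_l(x)e(-mx/P)$. As $p_l$ is monotone with values in $[0,s]$, summation by parts gives $|\widehat p_l(m)|\le s/(2|m|)$. This proves (11).

The profile $p_{x_0}$ arises from $p_0$ by deleting $x_0$ zeros and appending $x_0$ copies of $s$. Thus (10) and (11) give

$$\log(1+s)\le(1+\rho)R'+O_A\Big(\frac{\log B}{\delta B}\Big).\tag{12}$$

Finally, $\sqrt s\le\|\boldsymbol\theta_H\|\le\sqrt s+2\rho$, and rounding changes each entry by at most $2\rho/\sqrt k$. For small $\rho$ and large $k$, (9) and (12) imply (7).

*Step 4: The correct index passes a test.* Consider the step that removes from $W$ the site $(c,x)$ matched to $j$. Suppose that the rounded values, and the indices at all seeds and earlier sites, are known. In each block, subtract their terms $\chi_i\mathbf f_i$ and those of $S_0$. Apply the filter $\mathbf u_j^H$, where $\mathbf u_j=\mathbf V_W^{-1}\mathbf f_j$, and project the result onto the unit disc to obtain $Y$. An index $i$ *passes* if

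$$\|t_i-x/P\|\le1/B\quad\text{and}\quad\sum_{\text{blocks}}\big(1-|Y-\chi_i|^2\big)\ge\log(N/k).$$

Put $q_j^2=\sum_i|\mathbf u_j^H\boldsymbol\xi_i|^2$. The projection can only bring the filter output closer to $\chi_j$. Also, $\|\mathbf u_j\|^2\le\mathbf u_j^H\mathbf V_W\mathbf u_j=\lambda$. Orthonormality in (8) therefore gives
$$\mathbb E\big(1-|Y-\chi_j|^2\big)\ge2\lambda-2\sqrt\lambda\,\|\boldsymbol\xi_j\|-(\sqrt\lambda+q_j)^2.$$
Since $\lambda\ge r$, this is at least $(1-\epsilon_1)r$ whenever $\|\boldsymbol\xi_j\|$ and $q_j$ are at most $\epsilon_1\sqrt r/5$.

Removing the site increases $\mathbf V_W^{-1}$ by $\mathbf u_j\mathbf u_j^H/(1-\lambda)$. These increments telescope, so $\sum_j\mathbf u_j\mathbf u_j^H\preceq\mathbf I$ and $\sum_jq_j^2\le\sum_i\|\boldsymbol\xi_i\|^2$. By (8) and Step 1, the mean bound and the location condition both hold at all but $O(\rho^2k)$ steps. The implied constant depends only on $A,\epsilon_1,R'$.

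The summands of the score lie in $[-3,1]$, and $r\ge R'/\kappa$. Moreover,
$$\frac{J(1-\epsilon_1)r}{\log(N/k)}\to\frac{(1-\epsilon_1)^2R'}{R}>1.$$
By Chebyshev's inequality, the correct index passes at each of these steps with probability $1-o(1)$.

*Step 5: Few other indices pass.* For $|z|=1$, expand
$$\exp(1-|Y-z|^2)=e^{-|Y|^2}e^{\bar Yz}e^{Y\bar z}=\sum_{m\in\mathbb Z}\Psi_m(Y)z^m .$$
Multiplying the two exponential series shows that $|\Psi_m(Y)|\le1/|m|!$ for $|Y|\le1$.

For $m\ne0$, the variables $\chi_i^m$ are pairwise equal or orthogonal, and at most $|m|$ of them coincide. Bessel's inequality gives $\sum_i|\mathbb E\Psi_m(Y)\chi_i^m|^2\le|m|/(|m|!)^2$. The triangle inequality over $m$ then yields
$$\sum_i\big(\mathbb E\exp(1-|Y-\chi_i|^2)-1\big)_+^2\le36 .$$
So this expectation is at most $1+1/J$ for all but $36J^2$ indices. By Markov's inequality, each index with that bound passes with probability at most $ek/N$.

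Each index meets the location condition at no more than $3\kappa$ sites. The expected number of passes over all steps is thus at most $3e\kappa k+36J^2k=O(k\log^2N)$. With probability $1-o(1)$, only $o(k)$ steps have more than $\log^3N$ passing indices.

*Step 6: The list.* Call a step *exceptional* if the correct index fails or more than $\log^3N$ indices pass. For small $\rho$, there are at most $\delta k/4$ exceptional steps, with probability $1-o(1)$. Given the data, the set $T$ is then determined by the following description:

- the rounded values on $S_0$ and on the classes, and the set of exceptional steps;
- the indices at the seeds and at the exceptional steps;
- at each other step, the rank of the correct index among those that pass.

There are at most $e^{O(k)}N^{\delta k/2+o(k)}(\log N)^{3k}\le N^{\delta k}$ descriptions. The receiver runs the sweep for every one and lists the resulting sets. ∎

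### D. Stage III: Selecting from the List

The unresolved part $\boldsymbol\theta_H$ can correlate with a wrong candidate, so we do not select by least squares. We instead estimate individual coefficients through Lemma 3. Its large constant $\Lambda$ amplifies the noise, and we remove the resulting bias by deconvolution.

*Proposition 3:* For $\beta>0$ and $\eta\in(0,1/2)$, there is $\delta=\delta(\beta,\eta,A,\omega)>0$ with the following property for large $k$. Given a list $\mathcal L$ of at most $N^{\delta k}$ sets of size at most $2k$, at most $\beta k\log N$ independent pilots yield a set $\widehat T$ and a vector $\widehat{\mathbf v}$ with $\|\widehat{\mathbf v}\|\le2A$. For each fixed $T\in\mathcal L$, with probability at least $1-\eta$,
$$\|\widehat{\mathbf v}-\mathbf v_{\widehat T}\|\le\eta,\qquad\|\mathbf v_{T\setminus\widehat T}\|\le3\eta .$$

*Proof:* Use Section IV-A with $2k$ in place of $k$, for a $2k$-set containing $\operatorname{supp}\mathbf v$. Send $J=\lfloor\beta\log N/602\rfloor$ long blocks. Let $\eta'$ be small in terms of $\eta$ and $A$.

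Choose $\gamma$ with $2^J\gamma^{\eta'J}\le N^{-2}$ for large $N$. Then choose $\mu$ by Lemma 2, with $e^{-\mu}\le\eta'$ and at most $\eta'k$ exceptional indices. With probability at least $1-1/N$, every other index is clear in all but $\eta'J$ blocks.

*Step 1: A nearly unbiased statistic.* Consider all pairs $(\mathbf z,c_0)$ of the form
$$\mathbf z=c_0\mathbf g(0)+\sum_{t\in\mathcal T}c_t\mathbf g(t),\qquad\sum_{t\in\mathcal T}\psi(d\|t\|)\le52\mu,$$
with all coefficients of modulus at most $A$. By Lemma 3, any two such pairs satisfy $|c_0-c_0'|\le\Lambda\|\mathbf z-\mathbf z'\|+2A\eta'$. Define $\Theta$ on $\mathbb C^p$ by
$$\operatorname{Re}\Theta(\mathbf z)=\min\Big\{A,\ \inf_{(\mathbf z',c_0')}\big(\operatorname{Re}c_0'+\Lambda\|\mathbf z-\mathbf z'\|\big)\Big\},$$
and likewise for the imaginary part. Then $\Theta$ is $2\Lambda$-Lipschitz and $|\Theta|\le2A$. Also, $|\Theta(\mathbf z)-c_0|\le4A\eta'$ for each such pair.

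Take a Schwartz function $K_1$ on $\mathbb C^p$ with integral one and compactly supported Fourier transform. Dilate it so that $\|\Theta*K_1-\Theta\|_\infty\le\eta'$. Divide its transform by the characteristic function of $\sqrt k$ times the window noise, and let $K_2$ be the inverse transform. The scaled covariance stays bounded, so $\|K_2\|_1$ is bounded uniformly in $k$. Hence $\widetilde\Theta=\Theta*K_2$ is bounded and Lipschitz, with a constant $C_1$ independent of $k$.

For each index $j$ and each block, evaluate $\widetilde\Theta$ at $\sqrt k$ times the window. Given the hashes, the mean of this statistic is $\Theta*K_1$ at the scaled noiseless window. It is within $5A\eta'$ of $\sqrt kv_j$ if $j$ is clear, and within $4A$ in any case. Let $Z_j$ be the average of the statistic over the blocks. For every set $T$ of size at most $2k$,

$$\sum_{j\in T}|\mathbb EZ_j-\sqrt kv_j|=O(A\eta'k),\tag{13}$$

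where the expectation is over the noise.

*Step 2: Uniformity over the list.* For $T\in\mathcal L$, call a pair consisting of $j\in T$ and a block *isolated* if $t_j$ is at distance at least $\rho/k$ from the other points of $T$. Discard $T$ if more than $\sqrt\rho\,kJ$ of its pairs are not isolated. By Lemma 1(a), a fixed $T$ is discarded with probability $O_\omega(\sqrt\rho)$. Choose $\rho$ so that this is at most $\eta/2$ and $C_1\sqrt\rho\le\eta'$.

Fix the hashes and a surviving $T$. Let $\Xi_T$ be $\sum_{j\in T}|Z_j-\mathbb EZ_j|$ with the centered terms of the nonisolated pairs omitted. The omission changes the sum by at most $2\eta'k$. Independence of the blocks gives $\mathbb E\Xi_T=O(k/\sqrt J)=o(k)$.

The large sieve [23] states that, for $\rho/k$-separated points $t_j$,
$$\sum_j\Big|\sum_{m=0}^{n-1}c_me(mt_j)\Big|^2\le(n+k/\rho)\sum_m|c_m|^2.$$
The coefficients of $\mathbf g$ are $O(1/k)$. So the map from the noise of one block to the scaled windows of its isolated indices has norm $O(1)$. By Cauchy–Schwarz, $\Xi_T$ is an $O(\sqrt{k/J})$-Lipschitz function of the noise. Gaussian concentration gives
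$$\Pr(\Xi_T>\eta'k)\le e^{-c_2kJ}\le N^{-2\delta k}$$
for constants $c_2,\delta>0$. This fixes $\delta$ and permits a union bound over $\mathcal L$.

Let $\tilde v_j$ be $Z_j/\sqrt k$ projected onto the disc of radius $A/\sqrt k$. Together with (13), we obtain, simultaneously for all surviving $T$,
$$\|(\tilde{\mathbf v}-\mathbf v)_T\|^2=O(A^2\eta')\le\eta^4/(2A^2).$$

*Step 3: Selection.* Start with $\widehat T=\emptyset$. While some surviving $T$ has $\|\tilde{\mathbf v}_{T\setminus\widehat T}\|>2\eta$, add it to $\widehat T$. Each addition captures more than $\eta^2$ of the energy $\|\mathbf v\|^2\le2A^2$. There are thus at most $2A^2/\eta^2$ additions, and $\widehat{\mathbf v}=\tilde{\mathbf v}_{\widehat T}$ satisfies both claims. Replace $\widehat{\mathbf v}$ by zero if its norm exceeds $2A$; this does not occur on the event just described. ∎

### E. Proof of Theorem 1

Take $\beta=\epsilon_1\alpha/(3R)$, so that the three groups use at most $M$ pilots. Proposition 1 fixes $A$. Next choose $\eta$, then $\delta$ by Proposition 3, and then the parameters of Proposition 2. In particular, $A$ does not depend on $\eta$.

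Output $\widehat{\boldsymbol\theta}=\boldsymbol\theta^0+\widehat{\mathbf v}$, and let $\Omega_i$ be the event that Stage I succeeds. On $\Omega_i$, the error has norm at most $4A$. With conditional probability at least $1-2\eta$,

$$\|\boldsymbol\theta-\widehat{\boldsymbol\theta}-\boldsymbol\theta_{H\setminus\widehat T}\|\le5\eta,\tag{14}$$

where $H$ satisfies (7). Therefore
$$\mathbb E\big[\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^21_{\Omega_i}\big]\le\big(\sqrt{e^{R_1}-1}+5\eta\big)^2+32A^2\eta .$$
Multiply by $N_RN_TM/\mathcal E\le\Delta/R$. Taking $R_1$ close to $R$, and then $\eta$ small, proves (i).

For (ii), fix $R_2>R_1$ and $\epsilon_2>0$. Multiply beam $n$ by $\sqrt{G_n}$ in every pilot, where $G_n=G(z_n)$, the $z_n$ are independent and uniform on $[0,1]$, and
$$G(z)=\frac{(1+\epsilon_2)e^{R_2z}-1}{c},\qquad c=(1+\epsilon_2)\frac{e^{R_2}-1}{R_2}-1.$$
The gains have mean one and are at least $\epsilon_2/c$. If their average exceeds $1+\epsilon_2$, reset them all to one. Since $N_T\ge k/b\ge1/\delta_0$, this has probability at most $\eta$ for small $\delta_0$. Rescaling to meet the energy budget costs a factor $1+\epsilon_2$ in MSE.

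Write $G_j$ for the gain of the beam of $j$. Apply the receiver to $\theta_j'=\sqrt{G_j}\theta_j$, and divide its output by $\sqrt{G_j}$. Before any reset, define
$$\Sigma(x)=\sum_j|\theta_j|^2(G_j+1/c)\,1\{kG_j|\theta_j|^2\le x\}.$$
Because $\int_0^z(G+1/c)\le G(z)/R_2$, each term has mean at most $x/(kR_2)$. Hence $\mathbb E\Sigma(x)\le x/R_2$.

For $x\in[R_1,R_1e^{R_1}]$, each term is $O(1/k)$. Different beams are independent, so $\operatorname{Var}\Sigma(x)=O(b/k)$. Apply Chebyshev's inequality on a fine finite grid, and use that $\Sigma$ is nondecreasing. For small $\delta_0$, we get $\Sigma(x)\le x/R_1$ throughout this interval, with probability at least $1-\eta$.

Now take $x=R_1(1+\|\boldsymbol\theta_H'\|^2)$. By (7) for $\boldsymbol\theta'$, this $x$ lies in the interval, and every $j\in H$ is counted in $\Sigma(x)$. Thus
$$\|\boldsymbol\theta_H'\|^2+\|\boldsymbol\theta_H\|^2/c\le1+\|\boldsymbol\theta_H'\|^2,$$
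that is, $\|\boldsymbol\theta_H\|^2\le c$. By (14) and the lower bound on the gains, the expected squared error on $\Omega_i$ is at most $c+O(\eta)$. Finally, $c\to(e^R-1-R)/R$ as $R_2\to R$ and $\epsilon_2\to0$. ∎

## V. Limits of Training-Based Estimation

*Proof of Theorem 2:* In the units of Section III-B, a receive beam observes $\boldsymbol\Phi\boldsymbol\theta+\mathbf w\in\mathbb C^M$. Columns of $\boldsymbol\Phi$ in the same transmit beam have equal norms, and the average squared column norm is at most $M$. Let the worst-case MSE be $c\,N_RN_TM/\mathcal E$.

*Step 1: The prior.* Choose $k$ disjoint groups of $n\ge N/(4k)$ indices, with each beam meeting at most $b$ groups. If $k\le N_T$, use unions of $\lfloor N_T/k\rfloor$ beams. Otherwise, take $\lceil k/N_T\rceil$ equal groups in each beam and keep $k$ of them. Shift the beam labels cyclically at random, reveal the shift, and regard it as part of $\boldsymbol\Phi$.

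In group $g$, draw a uniform index $J_g$ and an independent sign. Give that coefficient magnitude $\sqrt{u/k}$, and draw the receive beams independently. The observation is
$$\mathbf Y_u=\sqrt u\,\mathbf X+\mathbf w,\qquad\mathbb E\|\mathbf X\|^2\le M.$$
For each $u$, the posterior mean $\widehat{\boldsymbol\theta}$ has risk at most $c$.

Within each group, guess index $j$ with probability $\pi_g(j)$ proportional to $|\widehat\theta_j|^2$, or uniformly if these all vanish. The squared error in the group is at least $(u/k)(1-\pi_g(J_g))$. Hence

$$\frac1k\sum_g\mathbb E\,\pi_g(J_g)\ge1-c/u.\tag{15}$$

*Step 2: Layers.* Fix a large integer $m$ and put $\delta=1/m$. For $1\le l<m$, let $u_l=c/(1-l\delta)$ and $u_l'=u_l/(1-\delta)$. We may assume $c\le e^R$, so these amplitudes are bounded.

Let $T_l$ be the set of groups whose guess from $\mathbf Y_{u_l}$ succeeds with probability at least $\delta$, given $\boldsymbol\Phi$ and all indices and signs. By (15), $\mathbb E|T_l|\ge(l-1)\delta k$.

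Borell's reverse hypercontractivity [24] states that, for $0\le F\le1$ and independent standard Gaussian vectors $\mathbf w,\mathbf w'$,
$$\mathbb E_{\mathbf w}\log\mathbb E_{\mathbf w'}F(\sqrt{1-\delta}\,\mathbf w+\sqrt\delta\,\mathbf w')\ge\delta^{-1}\log\mathbb EF(\mathbf w).$$
A receiver holding $\mathbf Y_{u_l'}$ can simulate $\mathbf Y_{u_l}$ as $\sqrt{1-\delta}\,\mathbf Y_{u_l'}+\sqrt\delta\,\mathbf w'$, and average $\pi_g$ over $\mathbf w'$. For $g\in T_l$, the resulting distribution has expected log-loss at most $\delta^{-1}\log(1/\delta)$. Specifying $T_l$ costs at most $k\log2$. So the pair $(T_l,(J_g)_{g\in T_l})$ has entropy $O_\delta(k)$ given $\mathbf Y_{u_l'}$ and $\boldsymbol\Phi$.

Let $U_l$ consist of $\boldsymbol\Phi$ and the first $l$ such pairs. These variables do not depend on the noise. Put
$$r_l=\frac1MI(U_l;\mathbf Y_{u_l'}\mid U_{l-1}),\qquad E_l=e^{r_1+\dots+r_l},\qquad E_0=1.$$
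The entropy of $U_l$ given $\boldsymbol\Phi$ is at least $\mathbb E|T_l|\log n$. The chain rule therefore gives $\log E_l\ge R(l-2)_+\delta$ for large $k$.

*Step 3: The broadcast inequality.* Let $P_l(u)=\exp(h(\mathbf Y_u\mid U_l)/M)/(\pi e)\ge1$, where $h$ denotes differential entropy. For $u<u'$, the conditional entropy power inequality [20] gives
$$P_l(u)\ge(u/u')P_l(u')+1-u/u'.$$
Thus $(P_l(u)-1)/u$ is nonincreasing in $u$. We also have $P_0(u)\le1+u$ and $P_{l-1}(u_l')=e^{r_l}P_l(u_l')$. With $x_0=1$ and $x_l=(P_l(u_l')-1)/u_l'\ge0$, these facts give
$$x_{l-1}\ge e^{r_l}x_l+(e^{r_l}-1)/u_l'.$$
Multiply by $E_{l-1}$, sum over $l$, and sum by parts:
$$1\ge\sum_{l=1}^{m-1}\frac{E_l-E_{l-1}}{u_l'}=\frac{(1-\delta)\delta}c\sum_{l=1}^{m-1}(E_l-1)\ge\frac{1-\delta}c\int_0^{1-3\delta}(e^{Rz}-1)\,dz .$$
As $\delta\to0$, the integral tends to $(e^R-1-R)/R$. Since $N_RN_TM/\mathcal E=(1+o(1))\Delta/R$, the first bound follows.

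*Step 4: One transmit antenna.* If $N_T=1$, every column has squared norm at most $M$. Take $u=(1-\delta)R$, and reveal everything except $J_g$. The receiver must distinguish $n$ equally likely signals, each of energy at most $(1-\delta)\log(N/k)$.

The log-likelihood ratio of the true signal against pure noise is Gaussian. Its mean is the signal's energy, and its variance is twice that. So it is below $(1-\delta/2)\log n$ with probability $1-o(1)$, and any guess succeeds with probability at most $n^{-\delta/2}+o(1)$. By (15), $c\ge(1-\delta-o(1))R$, which gives the second bound. ∎

## References

[1] W. U. Bajwa, A. Sayeed, and R. Nowak, "Compressed sensing of wireless channels in time, frequency, and space," in *Proc. Asilomar Conf.*, 2008.

[2] W. U. Bajwa, J. Haupt, A. M. Sayeed, and R. Nowak, "Compressed channel sensing: A new approach to estimating sparse multipath channels," *Proc. IEEE*, 2010.

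[3] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

[4] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[5] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inform. Theory*, 2011.

[6] P. Indyk and M. Kapralov, "Sample-optimal Fourier sampling in any constant dimension," in *Proc. FOCS*, 2014.

[7] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

[8] Y. Guo, S. Ghosh, H. Weng, and A. Maleki, "A note on the minimax risk of sparse linear regression," arXiv:2405.05344.

[9] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" arXiv:1104.5246.

[10] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high-dimensional phenomenons," arXiv:1008.0526.

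[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[12] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

[13] A. Javanmard and A. Montanari, "Subsampling at information theoretically optimal rates," arXiv:1202.2525.

[14] M. Kapralov, "Sample efficient estimation and recovery in sparse FFT via isolation on average," in *Proc. FOCS*, 2017.

[15] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, 1992.

[16] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inform. Theory*, 2011.

[17] M. K. Varanasi and T. Guess, "Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel," in *Proc. Asilomar Conf.*, 1997.

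[18] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188.

[19] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inform. Theory*, 2003.

[20] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inform. Theory*, 1974.

[21] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2.

[22] A. Laptev and Yu. Safarov, "Szegő type limit theorems," *J. Funct. Anal.*, 1996.

[23] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, 1973.

[24] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.
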